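\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newcommand{\gos}{\textsc{GridOrSpare}\xspace}
\newcommand{\poc}{\textsc{PredOrCover}\xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Deterministic Mechanism Design for Many Facilities,\\ with and without Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic strategy proof mechanisms that locate $k$ facilities on
the unit interval so as to maximize the minimum utility. Spacing the facilities
evenly, and ignoring the agents, has approximation ratio $1+\frac{1}{2k-1}$.
We give a mechanism with ratio at most $1+\frac{7}{16k-8}$ for every $k$. It
depends only on the set of reported locations. Among mechanisms with this
property, we prove that the constant $\frac{7}{16}$ is optimal as
$k\to\infty$, given enough agents. We then allow a prediction of the optimal
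facility locations. For every $k\geq 2$, we give a deterministic group strategy
proof mechanism that is 1-consistent and $\frac{k}{k-1}$-robust, and that keeps
every agent within distance $\frac1k$ of a facility. With more than $3k$ agents,
no deterministic, strategy proof and 1-consistent mechanism guarantees a distance
below $\frac{2}{2k+1}$ or, for $k\geq4$, a robustness below $1+\frac{2}{3k+2}$.
\end{abstract}

\section{Introduction}

Deterministic strategy proof mechanisms appear to be of little use for locating
many facilities. With three or more facilities on a line, no anonymous
mechanism of this kind has a bounded approximation ratio for the maximum
distance \cite{ft-power}. Predictions cannot repair this, because a robust
mechanism is still an approximation mechanism once its prediction is fixed.

Walsh \cite{walsh24,walsh25} argues that egalitarian mechanisms should also be
judged on the minimum utility, where utility on $[0,1]$ is one minus distance.
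This objective discounts instances in which all distances are tiny. It also has
an obvious benchmark. The {\em grid} puts facilities at
$\frac{1}{2k},\frac{3}{2k},\ldots,\frac{2k-1}{2k}$ whatever the agents report,
and has approximation ratio $1+\frac{1}{2k-1}$. Two questions follow.

First, {\bf can a deterministic mechanism gain by listening to the agents}? To
our knowledge, no deterministic strategy proof mechanism was known with a ratio
of $1+\frac{c}{k}$ for a constant $c<\frac12$ and large $k$. We achieve
$1+\frac{7}{16k-8}$. Our mechanism, like the objective, depends only on the
set of reported locations. We prove a {\bf matching asymptotic lower bound} for
all such mechanisms, so that with enough agents their optimal ratio is
\[
1+\frac{7+o(1)}{16k}.
\]
For deterministic mechanisms that may also use the identities or
multiplicities of agents, we place the optimal constant between $\frac14$ and
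$\frac7{16}$.

Second, {\bf what does it cost to follow a correct prediction exactly}? For two
facilities, \cite{walsh25} proposes moving each predicted location to the
nearest point between the leftmost and rightmost agents. Theorem 7 of that
paper states that this is 1-consistent and $\frac32$-robust for the minimum
utility. The robustness claim is not correct. With both predictions at 0 and
agents at 0 and 1, the minimum utility is 0 while the optimum is 1. We give a
different mechanism that is 1-consistent and $\frac{k}{k-1}$-robust for every
$k\geq2$. We also prove that, for deterministic strategy proof mechanisms with
enough agents, {\bf perfect consistency asymptotically doubles the distance
that can be guaranteed}, from $\frac1{2k}$ to $\frac1k$.

\section{Related work}

Approximate mechanism design for facility location begins with Procaccia and
Tennenholtz \cite{pt}, and is surveyed in \cite{survey}. Following the
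impossibility result of Fotakis and Tzamos \cite{ft-power}, worst-case
guarantees for three or more facilities have mostly come from randomization.
Examples are the Equal Cost mechanism, which 2-approximates the maximum
distance \cite{ft-concave}, and a recent constant approximation of the total
distance with three facilities \cite{ams}.

Utility objectives are studied by Mei {\it et al.} \cite{mei} and Walsh
\cite{walsh24}. Closest to our first question is the work of Golomb and Tzamos
\cite{gt} on additive error in $[0,1]$. They obtain tight bounds for one
facility and give some extensions to several. As we note below, additive error
and the ratio for minimum utility agree to first order when $k$ is large.

Predictions were brought to facility location mechanisms by Agrawal {\it et al.}
\cite{agrawal} and by Xu and Lu \cite{xulu}. Later work on the maximum distance
with one facility includes \cite{bgs,clw}. With several facilities, bounded
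robustness for a distance objective leaves deterministic mechanisms little
room to use a prediction \cite{llz,clw}. Walsh \cite{walsh25} considers
consistency and robustness for the minimum utility with one and two facilities.

We borrow three ideas. Describing a mechanism by the options it offers each
agent is standard \cite{bp}. Joint deviations by co-located agents were used by
Lu {\it et al.} \cite{lswz}. Finally, Lemma~\ref{lem:pair} is in the spirit of
the result that strategy proof bilateral trade must use a posted price
\cite{hr}.

\section{Formal background}

There are $n$ agents with locations in $[0,1]$. A mechanism $f$ maps their
reports to a nonempty set of at most $k$ facility locations in $[0,1]$. All
mechanisms in this paper are deterministic. An agent at $x$ has distance
$d(x,F)=\min_{y\in F}|x-y|$ from the facilities $F$, and utility $1-d(x,F)$.

Let $X$ be the set of agent locations. We write $D=\max_{x\in X}d(x,F)$ for the
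maximum distance and $r(X)$ for its optimal value. The grid shows that
$r(X)\leq\frac1{2k}$. The {\em error} of a mechanism is the supremum of
$D-r(X)$ over all instances. Its {\em approximation ratio} for the minimum
utility is the supremum of
\begin{equation}\label{eq:ratio}
\frac{1-r(X)}{1-D}=1+\frac{D-r(X)}{1-D}.
\end{equation}
A mechanism that ignores the reports has error at least $\frac1{2k}$, since all
agents may be at the point furthest from its facilities.

A mechanism is {\em strategy proof} iff no agent can reduce their distance by
misreporting. It is {\em group strategy proof} iff no coalition can reduce the
distance of every member by misreporting. It is {\em set based} iff its output
$f(X)$ depends only on the set $X$ of reported locations. Set based mechanisms
are anonymous. The endpoint mechanism of \cite{pt} is set based, as are the
deterministic mechanisms with predictions in \cite{walsh25}. The median
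mechanism is not.

A prediction $\pi$ is a set of at most $k$ locations. It is {\em correct} iff
it is an optimal solution. A mechanism with predictions must be strategy proof
for each fixed $\pi$. It is {\em 1-consistent} iff it is optimal whenever $\pi$
is correct, and {\em $\beta$-robust} iff its ratio for the minimum utility is at
most $\beta$ for every $\pi$.

\begin{lemma}\label{lem:group}
Let $f$ be strategy proof. If any number of agents located at $x$ change their
reports, the distance from $x$ to the facilities does not decrease. If $f$ is
also set based, $x\in X\subseteq Y$ and $|Y|\leq n$, then
$d(x,f(X))\leq d(x,f(Y))$.
\end{lemma}
\begin{proof}
Change the reports one at a time. Each step is a misreport by an agent at $x$.
For the second claim, put one agent on each point of $X\setminus\{x\}$ and the
rest at $x$, then move $|Y\setminus X|$ of the latter onto $Y\setminus X$.
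\end{proof}

\section{Beating the grid}

The grid does worst when the agents form $k$ tight clusters, one of them midway
between two grid points. We offer that midpoint whenever the agents who do not
want it could be served with $k-1$ facilities. Those who want it cannot
affect this test in their favour. The difficulty is that a tight cluster may
straddle the boundary between two options and so consume two facilities. We
add further options to absorb such clusters.

In this section we rescale the interval to $[0,8k]$. There are three kinds of
candidate location:
\begin{itemize}\itemsep=0pt
\item the $k$ {\em posts} $4,12,\ldots,8k-4$, which form the grid;
\item the {\em midpoints} $0,8,\ldots,8k$;
\item the {\em bridges} $2,6,\ldots,8k-2$, each lying between a post and a
midpoint.
\end{itemize}
For a post or midpoint $t$, let $V_t=(t-2,t+2]$. We split $V_t$ into three
{\em zones}: the {\em left fringe} $(t-2,t-1]$, the {\em core} $(t-1,t+1]$ and
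the {\em right fringe} $(t+1,t+2]$. For a bridge $b$, the interval
$M_b=(b-1,b+1]$ consists of two facing fringes. A zone is {\em empty} iff it
contains no agent. Given a set of options, an agent {\em chooses} the nearest,
breaking ties to the left.

A set is {\em spread} iff no two of its points lie in the same zone or in
neighbouring zones. Points of a spread set are more than 1 apart. For a
midpoint $m$, let $N_m(X)$ be the largest size of a spread subset of
$X\setminus V_m$ that has at most one point in $V_{m'}$ for each midpoint
$m'>m$.

\paragraph{Affordable locations.} A midpoint $m$ is {\em affordable} iff
$N_m(X)\leq k-1$. Let $b$ be the bridge between a post $p$ and a midpoint $m$,
and fix any point $b^*\in M_b\cap V_p$. Then $b$ is {\em affordable} iff the
cores of $p$ and $m$ are empty and $N_m(X\cup\{b^*\})\leq k-1$.

\paragraph{Loose locations.} These are defined from right to left. The midpoint
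$8k$ is not loose. A midpoint $m<8k$ is {\em loose} iff no agent to the right
of $V_m$ chooses the post $m+4$, when the options are the posts and the loose
locations to the right of $m+4$. The bridge $m-2$ is {\em loose} iff $m$ is
loose and the following are all empty: the core of $m-4$, the core of $m$, and
the right fringe of $m$. A bridge of the form $m+2$ is never loose.

\medskip
A location is {\em available} iff it is a post, is affordable, or is loose. The
\gos mechanism {\bf lets each agent choose among the available locations} and
opens the chosen ones. It is set based.

A bridge is available only if the adjacent midpoint is available and both
adjacent cores are empty. Choices therefore take a simple form. If the post or
midpoint $t$ is available, an agent in $V_t$ chooses a bridge $b$ when they lie
in $M_b$ and $b$ is available, and chooses $t$ otherwise. If the midpoint $m$ is
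unavailable, the agents in $V_m$ choose $m-4$ or $m+4$.

\begin{theorem}\label{thm:count}
The \gos mechanism opens at most $k$ facilities.
\end{theorem}
\begin{proof}
Suppose first that no midpoint is affordable. Then no bridge is affordable, and
only posts and loose locations are available. Let $m$ be a loose midpoint. At
most one of $m$ and $m-2$ is chosen, since if $m-2$ is loose then all agents in
$V_m$ lie in the left fringe. The post $m+4$ is not chosen at all. So there are
no more chosen locations than posts.

Otherwise, let $i$ be the rightmost affordable midpoint. We attach an agent to
each chosen location, and compare the number of these agents with $N_i(X)$.

\medskip\noindent{\em Step 1: if a midpoint $m$ is unavailable and the post
$m+4$ is chosen, then some agent to the right of $V_m$ chooses it.}

Suppose $m>i$. To the right of $m+4$, only posts and loose locations are
available. The claim then just says that $m$ is not loose.

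Suppose $m<i$. We may assume that an agent $x\in V_m$ chooses $m+4$, since
agents further left do not. As $m$ is not affordable, there is a spread set $Z$
of size $k$ that is counted by $N_m(X)$. It has at most one point in $V_i$. If
the zone of $x$ had no nonempty neighbour outside $V_m$, the set
$(Z\setminus V_i)\cup\{x\}$ would show $N_i(X)\geq k$, a contradiction. So $x$
is in the right fringe of $m$, and there is an agent in the left fringe of
$m+4$. That agent chooses $m+4$.

\medskip\noindent{\em Step 2: witnesses.}
The {\em witness} of a chosen post or midpoint with a nonempty core is any
agent in that core. The witness of any other chosen location is the rightmost
agent who chooses it. Every witness chooses the location they witness.

By Step 1, if $m$ is unavailable then $V_m$ contains at most one witness,
namely that of $m-4$. If $m>i$ is available, then $m$ is loose and not
affordable, and all agents in $V_m$ make the same choice. Hence $V_m$ contains
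at most one witness for every midpoint $m>i$.

\medskip\noindent{\em Step 3: the witnesses form a spread set.}
Let $t$ be an available post or midpoint. Agents in the same zone of $V_t$ make
the same choice. If the core of $t$ is nonempty, all agents in $V_t$ choose $t$.
Together with Step 2, this leaves one case to exclude: two witnesses in the two
fringes of some $M_b$.

Let $b$ lie between the post $p$ and the midpoint $m$. As the two witnesses make
different choices, $b$ is unavailable, $m$ is available, and they are the
witnesses of $p$ and $m$. Since they lie in fringes, the cores of $p$ and $m$
are empty. The zone of $b^*$ is nonempty, so $N_m(X\cup\{b^*\})=N_m(X)$. If $m$
were affordable, $b$ would be too. So $m$ is loose and not affordable.

If $p=m+4$, the agent in the left fringe of $p$ contradicts the looseness of
$m$. So $b=m-2$. Since $b$ is not loose, the right fringe of $m$ is nonempty.
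The agents there choose $m$, because $m+2$ is unavailable. This contradicts the
witness of $m$ being the rightmost agent who chooses $m$.

\medskip\noindent{\em Step 4: counting.}
By Steps 2 and 3, at most $N_i(X)\leq k-1$ witnesses lie outside $V_i$. We are
done unless $V_i$ holds two witnesses, one in each fringe. They make different
choices, so one of them witnesses a bridge $b$. This bridge is not loose, as
the right fringe of $i$ is nonempty. Hence it is affordable.

Delete both witnesses in $V_i$ and add $b^*$. No remaining witness shares the
zone of $b^*$, as every agent there chooses $b$. The neighbouring zones are an
empty core and a fringe of $i$. The new set is therefore spread, and has at most
$N_i(X\cup\{b^*\})\leq k-1$ points. Again there are at most $k$ witnesses.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $k$ and $n$, the \gos mechanism is strategy proof. On $[0,1]$, its
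maximum distance is at most $\frac1{2k}$, its error is at most $\frac7{16k}$,
and its ratio for the minimum utility is at most $1+\frac7{16k-8}$.
\end{theorem}
\begin{proof}
Let $A(X)$ be the set of available locations. Adding agents can only shrink
$A(X)$. This is clear for affordable locations. For loose locations it follows
by induction from the right, since an agent who chooses a post still chooses it
when other options are removed.

Consider an agent at $x$, and let $Y$ be the set of the other reports. Whatever
the agent reports, all facilities lie in $A(Y)$. Let $t$ be the location that
$x$ chooses from $A(Y)$. It suffices to show that $t\in A(Y\cup\{x\})$, for then
a truthful report opens $t$. A post is always available. If $t$ is a midpoint
then $x\in V_t$, and the availability of $t$ does not depend on agents in $V_t$.
If $t$ is a bridge then $x\in M_t$, and the availability of $t$ does not depend
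on agents in $M_t$. For the test of affordability, this last fact holds because
one fringe of $M_t$ is excluded from the count and the other contains $t^*$.
So the mechanism is strategy proof.

On $[0,8k]$, the posts ensure $D\leq4$. If $r(X)>\frac12$ then
$D-r(X)<\frac72$. If $r(X)\leq\frac12$ then $k$ intervals of length 1 cover $X$,
so every spread subset of $X$ has at most $k$ points. An agent in the core of a
midpoint $m$ can be added to any spread set outside $V_m$. Hence $m$ is
affordable, and this agent travels at most 1. Every other agent is within 3 of
a post, so $D\leq3$. Dividing by $8k$ and applying (\ref{eq:ratio}) gives the
stated bounds.
\end{proof}

\section{Lower bounds without predictions}

We next show that {\bf the constant $\frac7{16}$ is optimal for set based
mechanisms}. We first show that waste cannot be avoided. If two locations are
always on offer, some pair of agents about a quarter as far apart must use two
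facilities.

\begin{lemma}\label{lem:pair}
Let $f$ be set based and strategy proof. Let $U$ be a finite set of consecutive
points at spacing $\mu$, and let $a,b\in[\min U,\max U]$ with $|a-b|\geq16\mu$.
Let $E$ be disjoint from $U$, with $|E|+2\leq n$. Suppose that for all $x<y$ in
$U$ and each $z\in\{x,y\}$,
\[
d(z,f(E\cup\{x,y\}))\leq d(z,\{a,b\}).
\]
Then there are $x<y$ in $U$, with $y-x\leq\frac14|a-b|+3\mu$, that have no common
nearest facility in $f(E\cup\{x,y\})$.
\end{lemma}
\begin{proof}
Shift coordinates so that $\{a,b\}=\{-h,h\}$, where $h\geq8\mu$. Let $\delta$ be
the multiple of $\mu$ in $[\frac h2+2\mu,\frac h2+3\mu)$, and note that
$\delta+\mu\leq h$. Suppose that every pair with $y-x\leq\delta$ has a common
nearest facility $g(x,y)$. For $-h\leq x<y\leq h$, the hypothesis gives
\begin{equation}\label{eq:box}
2y-h\leq g(x,y)\leq 2x+h.
\end{equation}
Put $\theta=2\delta-h-2\mu>0$, and let $y_0$ be the point of $U$ in $[0,\mu)$. We
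show by induction that $g(y-\delta,y)\leq-\theta$ for
$y=y_0,y_0+\mu,\ldots,y_0+\delta$. The base case follows from (\ref{eq:box}).

For the inductive step, let $x=y-\delta$ and write $g=g(x,y)$, $g'=g(x+\mu,y)$
and $g''=g(x+\mu,y+\mu)$. An agent at $x+\mu$ cannot gain by reporting $x$, so
$|x+\mu-g'|\leq|x+\mu-g|$. Using (\ref{eq:box}),
\[
g'\leq\max\{g,\,2(x+\mu)-g\}\leq\max\{g,\,2(x+\mu)-2y+h\}=-\theta.
\]
An agent at $y$ cannot gain by reporting $y+\mu$, so $|y-g''|\geq y-g'$. Thus
either $g''\leq g'$ or $g''\geq2y+\theta$. The latter is impossible, because
(\ref{eq:box}) gives $g''\leq2(x+\mu)+h=2y-\theta$. This completes the
induction.

At $y=y_0+\delta$, however, (\ref{eq:box}) gives $g(y-\delta,y)\geq2\delta-h>0$,
a contradiction.
\end{proof}

The lower bound runs this argument in a loop. Wasted facilities force large
gaps elsewhere. On an instance with a smaller optimum those gaps must be
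filled, which puts two nearby locations on offer and causes waste at a smaller
scale. We choose the instances at random, so that the mechanism cannot move
its options away from the pairs we use.

\begin{theorem}\label{thm:lower}
For every $\epsilon>0$ there are $k_0$ and $C$ such that the following holds for
$k\geq k_0$ and $n\geq Ck$. Every deterministic, set based and strategy proof
mechanism has error at least $(\frac7{16}-\epsilon)\frac1k$, and hence ratio at
least $1+(\frac7{16}-\epsilon)\frac1k$ for the minimum utility.
\end{theorem}
\begin{proof}
Rescale the interval to $[0,2k]$, so that $r(X)\leq1$ always. Fix
$c\in(0,\frac78)$ and suppose that $f$ has error at most $c$ on this scale. We
obtain a contradiction for large $k$. All constants, and all $o(\cdot)$ terms,
depend only on $c$.

\medskip\noindent{\em Constants.}
Let $\kappa=\frac12(\frac78-c)$, $r_0=1$ and $r_{i+1}=\frac18(c+r_i)+\kappa$.
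The $r_i$ decrease to $r_\infty=\frac17(c+8\kappa)$, and
$c+r_\infty=\frac87(c+\kappa)<1$. Choose $I\geq1$ and $\eta\in(0,\frac14]$ with
\begin{equation}\label{eq:last}
c+r_I<1-(I+1)\eta .
\end{equation}
Let $\sigma=2-2\eta$. Choose an integer $\ell\geq6/\eta$, and a spacing
$\mu\leq\min\{\eta/16,\kappa/2\}$ of which $\sigma$ is a multiple.

\medskip\noindent{\em Random instances.}
Place $B=\lfloor 2k/((\ell+6)\sigma)\rfloor$ intervals of length
$(\ell+3)\sigma$, with gaps of $3\sigma>4$ between them. We call them
{\em blocks}. Let $U_j$ be the points at spacing $\mu$ that span block $j$, and
let $u=|U_j|$. Let $\Lambda_j\subset U_j$ be the $\ell$ central points at
spacing $\sigma$. These are at least $2\sigma\geq3$ from the ends of the block.
As $k$ grows, $B/k$ tends to a limit below 1 and $B\ell/k$ to a limit above 1.

Label the blocks independently. With probability $1-p$, block $j$ is
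{\em plain}. Otherwise it receives a label $(t,x,y)$, where $t$ is uniform in
$\{1,\ldots,I\}$ and, given $t$, the pair $x<y$ is uniform among the pairs in
$U_j$ with $y-x\leq2r_t$.

Let $X_0=\bigcup_jU_j$. For $1\leq i\leq I$, the set $X_i$ contains $\Lambda_j$
for each plain block. For each block labelled $(t,x,y)$, it contains $x$ and $y$
if $t\geq i$, and just $x$ if $t<i$. Thus
$X_0\supseteq X_1\supseteq\cdots\supseteq X_I$. We take $C$ large enough that
$n\geq|X_0|$.

Let $K$ be $\ell$ times the number of plain blocks, plus the number of other
blocks. Choose $p$ so that $\mathbb E[K]=k-k^{2/3}$. Then $p$ tends to a limit in
$(0,1)$. Since $K$ has variance $O(k)$, the {\em good} event
\[
k-2k^{2/3}\leq K\leq k-u
\]
has probability $1-o(1)$. For $i\geq1$, the set $X_i$ is covered by $K$ intervals
of length $2r_i$. So on the good event, for all $i\geq0$ and all $j$, both $X_i$
and $X_i\cup U_j$ have optimum at most $r_i$. On these instances every agent is
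then within $c+r_i<2$ of a facility.

\medskip\noindent{\em Poor blocks.}
Let $F_{ij}=f(X_i\cup U_j)$. Crucially, $F_{ij}$ does not depend on the label
of block $j$. Call block $j$ {\em $i$-poor} iff some $w\in\Lambda_j$ has
$d(w,F_{ij})\geq1-(i+1)\eta$. Let $q_i$ be the expected number of $i$-poor
blocks.

A facility is at distance less than $1-\eta=\sigma/2$ from at most one point of
$\bigcup_j\Lambda_j$. Since $F_{0j}=f(X_0)$ for all $j$, we get
$q_0\geq(B\ell-k)/\ell=\Omega(k)$. By (\ref{eq:last}), no block is $I$-poor on
the good event, so $q_I=o(k)$. For a contradiction it suffices to show, for
$0\leq i<I$, that $q_i=\Omega(k)$ implies $q_{i+1}=\Omega(k)$.

\medskip\noindent{\em Filling a gap causes waste.}
Call block $j$ {\em ripe} iff it contains points $a\in F_{ij}$ and
$b\in F_{i+1,j}$ with $\eta\leq|a-b|\leq c+r_i+\mu$.

On the good event, a block that is $i$-poor but not $(i+1)$-poor is ripe. To see
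this, take $w\in\Lambda_j$ with $d(w,F_{ij})\geq1-(i+1)\eta$. There is
$b\in F_{i+1,j}$ with $|b-w|<1-(i+2)\eta$. Let $a$ be a point of $F_{ij}$
nearest to $b$. Then $|a-b|>\eta$. As $b$ is within $\mu$ of an agent in $U_j$,
we also have $|a-b|\leq c+r_i+\mu<2$. Both points are within 3 of $w$, so they
lie in the block. The expected number of ripe blocks is therefore at least
$q_i-q_{i+1}-o(k)$.

Fix the labels of all blocks except $j$. These determine whether $j$ is ripe,
and we suppose that it is. Put $E=X_{i+1}\setminus U_j$. For any $x<y$ in $U_j$,
the set $E\cup\{x,y\}$ is contained in both $X_i\cup U_j$ and
$X_{i+1}\cup U_j$. By Lemma~\ref{lem:group}, the hypothesis of
Lemma~\ref{lem:pair} holds for $a$ and $b$. So some pair with
\[
y-x\leq\tfrac14(c+r_i+\mu)+3\mu\leq2r_{i+1}
\]
has no common nearest facility in $f(E\cup\{x,y\})$. Block $j$ has the label
$(i+1,x,y)$ with probability at least $\gamma=p/(Iu^2)$, and in that case
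$X_{i+1}=E\cup\{x,y\}$.

Let $S$ be the number of non-plain blocks that contain two points of $X_{i+1}$
with no common nearest facility in $f(X_{i+1})$. We have shown
\begin{equation}\label{eq:waste}
\mathbb E[S]\geq\gamma(q_i-q_{i+1})-o(k).
\end{equation}

\medskip\noindent{\em Waste causes gaps.}
Assign each point of $X_{i+1}$ to a nearest facility of $f(X_{i+1})$. On the good
event, different blocks use different facilities, as they are more than 4 apart.
Each non-plain block uses at least one facility, and $S$ of them use two. If a
plain block uses fewer than $\ell$, then two points of $\Lambda_j$ share a
facility, and one of them is at distance at least $1-\eta$ from $f(X_{i+1})$. By
Lemma~\ref{lem:group}, this block is $(i+1)$-poor.

Hence $k\geq K+S-\ell Q$ on the good event, where $Q$ is the number of
$(i+1)$-poor blocks. Taking expectations gives
$\mathbb E[S]\leq\ell q_{i+1}+o(k)$. With (\ref{eq:waste}), this yields
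\[
(\ell+\gamma)\,q_{i+1}\geq\gamma q_i-o(k),
\]
as required. The error on $[0,1]$ thus exceeds $\frac c{2k}$, and the bound on
the ratio follows from (\ref{eq:ratio}).
\end{proof}

For mechanisms that are not set based, we have a weaker bound of the same
order.

\begin{theorem}\label{thm:general}
For $k\geq2$ and $n\geq k+1$, every deterministic strategy proof mechanism has
error at least $\frac1{4k+2}$.
\end{theorem}
\begin{proof}
Let $g=\frac1{2k+1}$ and suppose that the error is below $g/2$. Put one agent at
$g$ and one at $2g$. Let the others occupy all of $5g,7g,\ldots,(2k+1)g$. While
the first two agents stay in $[0,3g]$ and at most $g$ apart, we have
$r(X)\leq g/2$ and so $D<g$. They must then share a facility, as each of the
other $k-1$ locations needs its own.

Initially this facility is at some $z\in(g,2g)$. Suppose $2g-z\geq g/2$, the
other case being symmetric within $[0,3g]$. Move the first agent to $z$. By
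strategy proofness, the facility stays at $z$. Now move the second agent from
$2g$ to $z+g$. The facility cannot move closer to $2g$, so its new location is
at most $z$ or at least $4g-z\geq z+g$. Either way $D\geq g$, a contradiction.
\end{proof}

\section{Mechanisms with predictions}

We now return to the interval $[0,1]$ and suppose that we are given a
prediction $\pi$. The idea is to prepare a fallback solution that {\bf no agent
wants when the prediction is correct}. Let $k\geq2$ and $\rho=\frac1k$, and
define the closed set
\[
P=\pi\cup\{z\in[0,1] : d(z,\pi)\geq\rho\}.
\]
Every point of $[0,1]$ is at distance less than $\rho$ from $P$. Let $y_1$ be the
largest point of $P$ in $[0,\rho]$. While $y_j<1-\rho$, let $y_{j+1}$ be the
largest point of $P$ in $(y_j,y_j+2\rho]$. Such a point exists, as one lies at
distance less than $\rho$ from $y_j+\rho$. Let $G=\{y_1,y_2,\ldots\}$.

The \poc mechanism returns $G$ if some agent is strictly closer to $G$ than to
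$\pi$. Otherwise it returns $\pi$.

\begin{theorem}\label{thm:pred}
For $k\geq2$, the \poc mechanism opens at most $k$ facilities and is group
strategy proof. Its maximum distance is at most $\frac1k$ for every prediction.
It is 1-consistent and $\frac k{k-1}$-robust for the minimum utility.
\end{theorem}
\begin{proof}
Maximality gives $y_2>\rho$ and $y_{j+2}>y_j+2\rho$ whenever these points are
defined. Hence $y_j\geq(j-1)\rho$, and the construction stops after at most $k$
points. Every point of $[0,1]$ is within $\rho$ of $G$.

The only outcomes are $\pi$ and $G$. If the outcome is $\pi$, no agent gains from
$G$. If it is $G$, any change requires a misreport by an agent who strictly
prefers $G$. So the mechanism is group strategy proof.

In either outcome, each agent is at least as close to the facilities as to $G$.
Thus $D\leq\frac1k$, and the ratio is at most $1/(1-\frac1k)$.

If $\pi$ is correct, each agent is within $r(X)\leq\rho/2$ of $\pi$. Each agent
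is therefore at least $\rho/2$ from every point of $G\setminus\pi$. Since nobody
strictly prefers $G$, the mechanism returns $\pi$.
\end{proof}

In particular, two facilities admit a 1-consistent and 2-robust mechanism. We
now show that the guarantee of $\frac1k$ is optimal up to a factor of
$1+\frac1{2k}$. Here the mechanism need not be set based or even anonymous.

\begin{theorem}\label{thm:predlower}
Let $n\geq3k+1$, and let $f$ be deterministic, strategy proof and 1-consistent.
The supremum of its maximum distance, over all instances and predictions, is at
least $\frac2{2k+1}$. If $k\geq4$, its robustness for the minimum utility is at
least $1+\frac2{3k+2}$.
\end{theorem}
\begin{proof}
Take $R>0$ and a prediction $\pi_1<\cdots<\pi_k$ such that $\pi_1=R$, every gap
$\pi_{j+1}-\pi_j$ lies in $(2R,4R)$, and $\pi_k+2R\leq1$. Fix one agent at each
of the $2k$ points $\pi_j\pm R$. Call the other agents {\em free}.

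We claim that, wherever the free agents are, every facility in $[0,\pi_k+2R)$
belongs to $\pi$. Put all the free agents at one of the fixed points, say $v$.
Any three consecutive fixed points span more than $2R$. So $k$ facilities can
achieve distance $R$ only by serving the pairs $\pi_j\pm R$, and $\pi$ is the
unique optimum. By 1-consistency the mechanism returns $\pi$, which is at
distance $R$ from $v$. By Lemma~\ref{lem:group}, no reports of the free agents
put a facility in $(v-R,v+R)$. As $v$ varies, these intervals cover
$[0,\pi_k+2R)\setminus\pi$. This proves the claim.

For the first bound, make every gap $2R+\epsilon$, for a small $\epsilon>0$, and
choose $R$ so that $\pi_k+2R=1$. Let the free agents occupy all of
$\pi\cup\{1\}$. Every facility lies in this set, whose $k+1$ points are at least
$2R$ apart. So $D\geq2R$, which tends to $\frac2{2k+1}$ as $\epsilon\to0$.

For the second bound, let $R=\frac1{3k+5}$. Let the gaps alternate between
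$2R+\epsilon$ and $4R-\epsilon$, starting with the shorter. Then
$\pi_k+R\leq1-6R$. Put the free agents at 1, and suppose that $D<3R-\epsilon$.

The location $\pi_1$ is open, since the agent at 0 is more than $3R$ from
$\pi_2$. For $1<j<k$, the location $\pi_j$ borders one long and one short gap.
The agent at distance $R$ from it on the long side is at least $3R-\epsilon$ from
both $\pi_{j-1}$ and $\pi_{j+1}$. So $\pi_j$ is open too. The agents at
$\pi_k+R$ and 1 are more than $3R$ from $\pi_{k-1}$ and at least $6R$ apart. They
need two further facilities, making $k+1$ in all. Hence $D\geq3R-\epsilon$.

On the other hand, the eight leftmost fixed agents form consecutive groups of
three, two and three, each spanning at most $2R+\epsilon$. Serving these groups
with three facilities saves one for the agents at 1. So
$r(X)\leq R+\epsilon/2$. As $\epsilon\to0$, we obtain a ratio of at least
$\frac{1-R}{1-3R}=1+\frac2{3k+2}$.
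\end{proof}

The proof uses consistency only on instances with a unique optimum. It
therefore applies however ties between optimal solutions are treated in the
definition of a correct prediction.

\section{Conclusions}

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
{\bf mechanisms} & {\bf lower bound} & {\bf upper bound}\\\hline
\multicolumn{3}{|c|}{ratio (robustness) for the minimum utility}\\\hline
ignoring the reports & $1+\frac1{2k-1}$ & $1+\frac1{2k-1}$\\
set based & $1+\frac{7-o(1)}{16k}$ & $1+\frac7{16k-8}$\\
all & $1+\frac1{4k+2}$ & $1+\frac7{16k-8}$\\
1-consistent & $1+\frac2{3k+2}$ & $1+\frac1{k-1}$\\\hline
\multicolumn{3}{|c|}{guaranteed maximum distance}\\\hline
all & $\frac1{2k}$ & $\frac1{2k}$\\
1-consistent & $\frac2{2k+1}$ & $\frac1k$\\\hline
\end{tabular}
\caption{Bounds for deterministic strategy proof mechanisms with $k\geq4$
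facilities on $[0,1]$. Lower bounds suppose that there are enough agents. The
two rows with equal entries are elementary.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} collects our results. Measured by the minimum utility,
deterministic mechanisms can make real use of the agents' reports for any number
of facilities. Among set based mechanisms, they can remove one eighth of the
error of the grid, and asymptotically no more. They can also follow every
correct prediction while remaining $(1+O(\frac1k))$-robust. This has a price,
since for $k\geq5$ and enough agents every such mechanism is less robust than
the grid.

Two gaps remain. We do not know whether the identities or multiplicities of
agents can be used to beat $\frac7{16}$. And the best robustness of a
1-consistent mechanism lies between $1+\frac{2/3-o(1)}{k}$ and
$1+\frac{1+o(1)}{k}$, so its leading constant is still to be found.

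\end{document}
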